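# A Counterfactual Chart and Complete Identification of Mean and Conditional Effects in Finite-State Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete identification algorithms decide whether an interventional distribution, or a single counterfactual probability, is a function of the observed law. Most reported estimands are contrasts or ratios of such probabilities, in which unidentified parts might cancel. We determine all identified means, and all identified ratios of means, on every acyclic directed mixed graph (ADMG) and every fixed finite state space. The tool is a polynomial chart for the joint law of all potential outcomes, in which observation is a coordinate projection. A mean is identified exactly when its unit-level function is a linear combination of products of intrinsic-kernel indicators. Otherwise it is unidentified at generic laws. A ratio is identified exactly when its numerator and denominator are identified after an independent factor is cancelled. The same normal form shows which means require cross-world independence.

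For contrasts of node and complete-source edge interventions, and for general nested counterfactuals whose variables have spare states, the criterion is graphical. In particular, when two risks fail the usual hedge condition, no nonconstant analytic measure comparing them is identified. For general events on binary variables, deciding identification is coNP-hard. Every identified mean is a polynomial in the recursive-head parameters, so order-free efficient inference applies to all of them.

## 1. Introduction

Wei [24] developed efficient inference in finite-state nested Markov models for three classes of interventions. In each class the target is a polynomial in the recursive-head coordinates of [9], and its canonical gradient is computed district by district. Identification is an input to that theory. Natural-value interventions and mixed edge boundaries are left outside it, the latter because of a counterexample. This raises the question of what the full class of targets is. Which functions of the potential outcomes have an identified mean, and which have an identified conditional mean?

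The kernel method of Tian and Pearl [23] is complete for interventional distributions [13, 20]. Complete criteria are also known for path-specific and policy interventions [1, 19, 22] and for the probability of a counterfactual event [4, 20]. Recent work extends the last of these to Markov equivalence classes [5] and gives new constructions for proving nonidentifiability [16]. These identification criteria concern a whole distribution or a single event, and they do not consult the number of states of a variable. They do not say whether a sum or ratio of unidentified quantities can be identified.

Such cancellations do occur. For a binary treatment, the effect on the treated can be recovered by subtraction in graphs where it is unidentified for a ternary treatment [21]. A ratio of two effects can be identified when neither effect is (Example 4.3). Polynomial programming can compute bounds for a given estimand at a given law [6, 25], but it does not describe the identified estimands. A description is available when the observed law is linear in the law of the response types, as in instrumental-variable models, where identification is a row-space condition [2, 12, 15]. On a general graph the independences among latent variables make the model nonlinear, and that argument does not apply.

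We show that a linear description holds nevertheless. The proof extends the recursive-head chart from the observed law to the joint law of all potential outcomes. It builds on response functions [2], on moment coordinates for bidirected graphs [7], and on the perturbation idea by which Evans [8] computed the dimension of a latent-variable model. The new step is a change of basis that makes every observable kernel a coordinate and keeps every mean a polynomial with square-free monomials.

### Contributions

(i) *A chart for counterfactual laws (Theorem 3.2).* The structural model has polynomial coordinates $(q,\lambda)$ that fill a set with dense interior. The observed law is equivalent to $q$.

(ii) *Complete identification (Theorems 4.1, 4.2 and 4.4).* We give a basis for the identified means and a criterion for identification at an individual interior law. We also characterize the identified ratios, and the means that remain identified without cross-world independence.

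(iii) *A graphical criterion for contrasts (Theorem 5.1).* Under a condition on the variables involved, distinct unidentified terms never cancel. Section 6 shows that the condition cannot be dropped.

(iv) *Efficient inference for every identified target (Corollary 7.1).* The canonical gradient of [24] applies to every identified mean and ratio.

### Organization

Section 2 fixes the model and Section 3 constructs the chart. Section 4 states the identification theorems. Sections 5 and 6 give the graphical criterion and its limits. Section 7 treats inference and Section 8 discusses scope. Proofs are in Appendix A.

## 2. Finite-state structural setup

Let $\mathcal G$ be an ADMG on $V$. Each $v\in V$ has a finite state space $\mathcal X_v$ with at least two elements, one of which is chosen as the *corner* $k_v$.

Two vertex sets are *separated* if they are disjoint and no bidirected edge joins them. A nonempty set is *connected* if its induced bidirected graph is connected. The *components* of a set are its maximal connected subsets, that is, the districts of the induced subgraph. We write $\operatorname{pa}(C)$ for the union of the parents of the vertices of $C$. The *head* $C\setminus\operatorname{pa}(C)$ is the set of sinks of $C$.

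### 2.1 Responses and estimands

A unit is described by its response functions $R_v:\mathcal X_{\operatorname{pa}(v)}\to\mathcal X_v$. Its observed variables solve $X_v=R_v(X_{\operatorname{pa}(v)})$. Write $R=(R_v)_{v\in V}$, with values in the finite set $\mathcal R$.

Fix a family $\mathcal B$ of subsets of $V$ such that $u\leftrightarrow v$ exactly when some $B\in\mathcal B$ contains both vertices. The model $\mathcal M$ consists of the laws $\mu$ of $R$ under which each $R_v$ is a function of $(U_B:v\in B)$ and a private noise. All the $U_B$ and all the noises are independent and otherwise unrestricted. This is the usual nonparametric structural equation model, and no identification criterion below depends on the choice of $\mathcal B$. Under every $\mu\in\mathcal M$,

$$R_S\perp\!\!\!\perp R_T\quad\text{whenever $S$ and $T$ are separated.}\tag{2.1}$$

For $f:\mathcal R\to\mathbb R$ put $\Psi_f(\mu)=E_\mu f(R)$. Every function of finitely many potential outcomes is such an $f$. This includes outcomes under node, edge, path, dynamic and natural-value interventions, in any number of worlds.

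An estimand is *identified at* an observed law $P$ if it has the same value at all $\mu\in\mathcal M$ that generate $P$ and at which it is defined. It is *identified* if this holds at every strictly positive $P$.

### 2.2 Intrinsic kernels

For $S\subseteq V$ and a configuration $x$ of $S\cup\operatorname{pa}(S)$, define

$$I_{S,x}(R)=\prod_{v\in S}\mathbf 1\{R_v(x_{\operatorname{pa}(v)})=x_v\},\qquad Q_S(x)=E_\mu I_{S,x}.$$

Thus $Q_V$ is the observed mass function $p$.

A connected set is *intrinsic* if it can be obtained from $V$ by repeatedly deleting a sink or passing to a component. This agrees with the definitions in [9, 17]; see [24, Appendix A].

Call $x$ *standard* for $C$ if no head vertex of $C$ is at its corner. Let $q$ be the vector of all $Q_C(x)$ with $C$ intrinsic and $x$ standard. The set $C$ contributes $d_C$ entries, which is the dimension of its recursive-head block. The next lemma restates results of [9, 23].

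**Lemma 2.1 (Observable kernels).** *(i) If $p>0$, then every $Q_C$ with $C$ intrinsic is a fixed rational function of $p$. (ii) The mass function $p$ is a fixed polynomial in $q$.*

## 3. The counterfactual chart

### 3.1 Patterns and the normal form

An *atom* is a triple $(v,z,y)$ with *input* $z\in\mathcal X_{\operatorname{pa}(v)}$ and *output* $y\in\mathcal X_v\setminus\{k_v\}$. A *pattern* $w$ is a set of atoms no two of which have the same pair $(v,z)$. Put

$$e_w=\prod_{(v,z,y)\in w}\mathbf 1\{R_v(z)=y\}.$$

Since $\mathcal R$ is a product over the pairs $(v,z)$, the $e_w$ form a basis of the functions on $\mathcal R$. The *support* of $w$ is the set of vertices of its atoms. A pattern is *connected* if its support is. Its *components* are its restrictions $w|C$ to the components $C$ of the support.

Fix a noncorner state $k'_v$ for each $v$. For $C$ intrinsic and $x$ standard, let $w(C,x)$ have one atom at each $v\in C$. That atom has input $x_{\operatorname{pa}(v)}$, and its output is $x_v$ if $x_v\ne k_v$ and $k'_v$ otherwise. We call $w(C,x)$ a *pivot*. Its inputs reveal $x_{\operatorname{pa}(C)}$ and its outputs reveal $x$ on the head, so it determines $(C,x)$. Every other connected pattern is *hidden*.

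Define

$$\beta_w=\begin{cases}I_{C,x},&w=w(C,x),\\ e_w,&w\text{ hidden},\end{cases}$$

and for a general pattern let $\beta_w$ be the product of $\beta_{w|C}$ over its components.

**Proposition 3.1 (Normal form).** *The functions $\beta_w$ form a basis. Every $f:\mathcal R\to\mathbb R$ therefore has a unique expansion $f=\sum_w\hat f(w)\beta_w$.*

The coefficients are found by solving a triangular linear system.

As an illustration, take binary $A\to Y$ with $A\leftrightarrow Y$ and corners $0$. The pivots give the functions $A$, $AY(1)$ and $(1-A)Y(0)$. The hidden patterns give $Y(0)$, $Y(1)$, $Y(0)Y(1)$ and $AY(0)Y(1)$. The normal form of $A\{Y(1)-Y(0)\}$ is $AY(1)+(1-A)Y(0)-Y(0)$, which has one hidden term.

### 3.2 Observable and hidden coordinates

For connected $w$ put $\xi_w=E_\mu\beta_w$. The pivot entries of $\xi$ form the vector $q$. Write $\lambda$ for the hidden entries, so that $\xi=(q,\lambda)$. Call a monomial in $\xi$ *separated* if its factors have pairwise separated supports. Such a monomial is square-free.

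**Theorem 3.2 (Counterfactual chart).**

*(i) For every $f$ and every $\mu\in\mathcal M$,*

$$\Psi_f(\mu)=F_f(q,\lambda):=\sum_w\hat f(w)\prod_{C}\xi_{w|C},\tag{3.1}$$

*where $C$ runs over the components of the support of $w$. The map $f\mapsto F_f$ is a linear bijection onto the span of the separated monomials. In particular, $\xi$ determines $\mu$.*

*(ii) Two members of $\mathcal M$ with positive observed laws have the same observed law if and only if they have the same $q$.*

*(iii) Every $\mu\in\mathcal M$ is a limit of strictly positive members of $\mathcal M$ whose coordinates lie in the Euclidean interior of $\xi(\mathcal M)$.*

We call the laws in (iii), and the observed laws they generate, *interior*. Interior observed laws are dense in the observed-data model, and their coordinates $q$ form an open set. Around an interior law, each entry of $\lambda$ can be moved without changing the observed law. These entries are thus a complete and nonredundant set of sensitivity parameters.

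## 4. Complete identification

### 4.1 Means

**Theorem 4.1 (Identified means).** *For $f:\mathcal R\to\mathbb R$, the following are equivalent.*

*(a) $\Psi_f$ is identified.*

*(b) $\Psi_f$ is identified at a set of interior laws whose coordinates $q$ have positive Lebesgue measure.*

*(c) $\hat f(w)=0$ whenever $w$ has a hidden component.*

*(d) $f$ is a linear combination of products*

$$\prod_{j}I_{C_j,x^j},\qquad C_1,C_2,\dots\text{ intrinsic and pairwise separated},\tag{4.1}$$

*in which the configurations $x^j$ need not agree with one another. The empty product is allowed.*

*When these conditions hold, (3.1) is the identifying formula.*

*Moreover, for any $f$ and any interior observed law $P$, the mean $\Psi_f$ is identified at $P$ if and only if $\lambda\mapsto F_f(q(P),\lambda)$ is constant. If it is not constant, the values of $\Psi_f$ compatible with $P$ contain an interval.*

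So three operations account for every identified mean: pointwise identities among potential outcomes, the independences (2.1), and identification of intrinsic kernels. The identified functions form a space of dimension $\sum\prod_jd_{C_j}$, where the sum runs over all families of pairwise separated intrinsic sets. By (b), an unidentified mean is unidentified at almost every interior law, and not only at specially constructed ones.

### 4.2 Conditional effects and ratios

Effects on the treated, principal-stratum effects, probabilities of causation and risk ratios all have the form $\Psi_f/\Psi_g$.

**Theorem 4.2 (Identified ratios).** *Let $g\not\equiv0$. The ratio $\Psi_f/\Psi_g$ is identified if and only if*

$$f=\gamma f_0,\qquad g=\gamma g_0,$$

*where $\gamma$ is a function of $R_S$, the functions $f_0,g_0$ depend only on $R_T$, the sets $S$ and $T$ are separated (either may be empty), and $\Psi_{f_0}$ and $\Psi_{g_0}$ are identified. The ratio then equals $\Psi_{f_0}/\Psi_{g_0}$.*

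**Example 4.3 (An identified ratio of unidentified effects).** Take binary variables with $A\to M\to Y\leftarrow B$ and $A\leftrightarrow M$. Then

$$Y(1,b)-Y(0,b)=\{R_M(1)-R_M(0)\}\{R_Y(1,b)-R_Y(0,b)\}.$$

The set $\{M\}$ is not intrinsic, so the effect of $A$ is unidentified at each level $b$, by Corollary 5.2 below. The first factor is common to both levels. Hence the ratio of the two effects is identified, and it equals

$$\frac{E(Y\mid M=1,B=1)-E(Y\mid M=0,B=1)}{E(Y\mid M=1,B=0)-E(Y\mid M=0,B=0)}.$$

### 4.3 Identification without cross-world independence

The single-world model $\mathcal M_{\rm sw}\supseteq\mathcal M$, in the spirit of [18], imposes (2.1) one world at a time. It consists of the laws under which, for each $x\in\mathcal X_V$ and all separated $S,T$,

$$\bigl(R_v(x_{\operatorname{pa}(v)})\bigr)_{v\in S}\perp\!\!\!\perp\bigl(R_v(x_{\operatorname{pa}(v)})\bigr)_{v\in T}.$$

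A pattern is *single-world* if there is one $x\in\mathcal X_V$ such that each of its atoms $(v,z,y)$ has $z=x_{\operatorname{pa}(v)}$.

**Theorem 4.4 (Single-world identification).** *The mean $\Psi_f$ is identified in $\mathcal M_{\rm sw}$ if and only if every $w$ with $\hat f(w)\ne0$ is single-world and has no hidden component.*

**Remark 4.5 (Experimental data).** Suppose the data are the positive laws of $X_{V\setminus A}$ under all interventions on $A$, for $A$ in a given family, as in [4, 14]. The data are then the kernels $Q_{V\setminus A}$. Call a connected set intrinsic if it can be obtained from one of the sets $V\setminus A$. The proof of Lemma 2.1 is unchanged, and so are Theorems 3.2, 4.1, 4.2, 4.4 and 5.1.

## 5. A graphical criterion for contrasts

The normal form can be very long. We now give a criterion that is read directly from the terms of a contrast.

### 5.1 Queries

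A *query* $N$ is a finite set of nodes with the following structure.

- Each node has a vertex $v$. It is either *free* or *pinned* to a noncorner state of $v$.
- For each $u\in\operatorname{pa}(v)$, the node has a *$u$-argument*. This is a state of $u$ or a free node with vertex $u$.
- Every free node is an argument of some node.
- No two nodes have the same vertex and the same arguments.

A node is evaluated by applying $R_v$ to the values of its arguments. Let $f_N$ indicate that every pinned node takes its pinned state, and let $V_N$ be the set of vertices of the nodes. Isomorphic queries are regarded as equal.

Every function of finitely many nested counterfactuals is a linear combination of the $f_N$. To see this, expand it in products of noncorner indicators. In each product, substitute pinned states wherever the pinned term is an argument, and merge repeated terms. Discard the product if two pins conflict, and delete unused nodes.

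A query is *coherent* if it satisfies three conditions.

(C1) It has at most one node at each vertex.

(C2) Every component of $V_N$ is intrinsic.

(C3) For each component $C$ and each vertex $u$, the $u$-arguments of the nodes in $C$ coincide. If $u\in C$, they equal the $u$-node or its pinned state.

These are essentially the conditions tested for a single event in [4, 20]. They can be checked in polynomial time.

Now fix a family of queries. A state is *named* if it occurs in the family as an argument or a pin.

- A vertex $v$ is *plain* if, in each query that has a $v$-node, that node is unique and every $v$-argument is that node or its pinned state.
- A vertex $v$ is *roomy* if its corner is unnamed and it has at least as many further unnamed states as any one query has free $v$-nodes.

### 5.2 Absence of cancellation

**Theorem 5.1 (Termwise criterion).** *Let $f=\sum_Nc_Nf_N$, where the queries are distinct and all $c_N\ne0$. Suppose every vertex is plain or roomy. Then $\Psi_f$ is identified if and only if every query in the sum is coherent.*

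Consider a node intervention on $A$, or a *complete-source* edge intervention, which assigns a value to every arrow leaving $A$. A noncorner event for an outcome set $Y$ disjoint from $A$ gives a query with one node at each vertex of the active set $Y^*=\operatorname{an}_{\mathcal G_{V\setminus A}}(Y)$. In any family of such queries every vertex is plain, whatever the state spaces are.

**Corollary 5.2 (Interventional contrasts).** *Take a linear combination of means under node or complete-source edge interventions, with arbitrary treatment and outcome sets, and reduce it to distinct queries. It is identified if and only if, in each remaining query, every active district is intrinsic and receives a single value from each source.*

*In particular, let $Y$ be one vertex, let $\tau$ be a nonconstant function, and let $a,a'$ differ on $\operatorname{pa}(Y^*)\setminus Y^*$. Then $E\tau(Y(a))-E\tau(Y(a'))$ is identified if and only if every district of $\mathcal G_{Y^*}$ is intrinsic.*

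The conditions under which [24] selects active coordinates are therefore necessary for each such contrast, and not only for the whole response law. A change of scale does not help.

**Corollary 5.3 (No effect measure is identified).** *Let $\psi_1,\psi_2$ be the probabilities that a vertex $Y$ takes the state $y$ under two interventions as in Corollary 5.2. Choose $k_Y\ne y$, and suppose that the two queries are distinct and that neither is coherent. Then $\varphi(\psi_1,\psi_2)$ is unidentified for every nonconstant real-analytic $\varphi$ on $(0,1)^2$.*

This covers the risk difference, the risk ratio and the odds ratio together.

## 6. Where the state spaces matter

The next example has a mixed edge boundary, and its status depends on the number of treatment levels.

**Example 6.1 (A mixed boundary).** Take

$$W\to Z\to A\to M\to Y,\qquad A\to Y,\qquad W\leftrightarrow A,\qquad W\leftrightarrow M,$$

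with $Y$ binary. Let $f=Y(A,M(a))$, so that $Y$ receives the natural value of $A$ while $M$ receives $a$. This is the counterfactual in the population intervention indirect effect [11].

Its query violates (C3) on the component $\{W,A,M\}$, and every vertex other than $A$ is plain. If $A$ has at least three states, a corner can be chosen that makes it roomy. Theorem 5.1 then shows that $\Psi_f$ is unidentified.

Now let $A$ have the two states $a$ and $\bar a$. As in [21], write $\mathbf 1\{A=\bar a\}=1-\mathbf 1\{A=a\}$. With $\rho(a',m)=E(Y\mid A=a',M=m)$, this gives

$$\Psi_f=\sum_m\Bigl[\Pr(A=a,M=m)\{\rho(a,m)-\rho(\bar a,m)\}+\Pr\{M(a)=m\}\,\rho(\bar a,m)\Bigr].$$

The set $\{M\}$ is intrinsic, so $\Pr\{M(a)=m\}$ is identified, and hence so is $\Psi_f$.

The general case cannot be settled by a fast graphical test.

**Proposition 6.2 (Hardness for binary variables).** *Deciding whether the probability of a conjunction of counterfactual statements is identified is coNP-hard, even for binary variables on directed acyclic graphs of in-degree at most three.*

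Thus, unless P = NP, no polynomial-time algorithm is complete for single events on fixed state spaces.

## 7. Consequences for efficient inference

We use three facts from [24, Sections 3 and 6].

1. The positive nested Markov model $\mathcal N_+(\mathcal G)$ has a smooth chart $\theta$ of dimension $\sum_Cd_C$, in which every intrinsic kernel is a polynomial.
2. The chart scores $b_K$ of distinct districts $K$ are orthogonal, and their Gram matrices $G_K$ are nonsingular. A smooth target $F(\theta)$ therefore has canonical gradient
$$\phi_\theta=\sum_Kb_K^\top G_K^{-1}\nabla_KF(\theta).\tag{7.1}$$
3. If $\hat\theta$ lies in the chart domain and $\hat\theta-\theta=o_p(n^{-1/4})$, then $F(\hat\theta)+\mathbb P_n\phi_{\hat\theta}$ is asymptotically linear with influence function $\phi_\theta$.

**Corollary 7.1 (Efficient inference for all identified targets).** *Every identified mean equals the polynomial $F(\theta)=F_f(q(\theta))$. Every identified ratio is a quotient of two such polynomials. Formula (7.1) and the one-step estimator apply to each of these targets, wherever the denominator is nonzero. At an interior observed law, (7.1) is also the canonical gradient in the observed-data model generated by $\mathcal M$.*

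## 8. Discussion

### What is established

On a fixed graph and state space, one expansion of a unit-level function answers three questions. It shows whether the mean is identified, whether cross-world independence is needed, and what the identifying polynomial is. Factoring two such polynomials answers the identification question for conditional effects. The estimands excluded from [24] therefore either fall under its inference theory or are unidentified at almost every interior law.

### Limits and extensions

The results assume finite state spaces, a positive observed law and unrestricted response functions. Restrictions such as monotonicity define a different model. The law-specific criterion is proved only at interior laws, since inequality constraints can force identification on the boundary. We do not compute sharp bounds for unidentified estimands. Finally, an identifying polynomial can leave the range of $f$ at nested Markov laws that have no latent realization, so the range preservation proved in [24] is not claimed for general $f$.

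## Appendix A. Proofs

### A.1 Proofs in Sections 2 and 3

**Proof of Lemma 2.1.** We use two identities. If $h$ is a sink of $S$, then $\sum_{x_h}Q_S(x)=Q_{S\setminus h}(x)$. If $S$ and $T$ are separated, then $Q_{S\cup T}(x)=Q_S(x)Q_T(x)$. Both hold in $\mathcal M_{\rm sw}$, so the lemma holds there too.

(i) Since $I_{S,x}\ge I_{V,x}$, all kernels are positive. Suppose $Q_S$ is a rational function of $p$. By the first identity, so is the kernel obtained by deleting a sink. List $S$ in topological order as $v_1,v_2,\dots$, and put $S_i=\{v_1,\dots,v_i\}$. Each $Q_{S_i}$ is obtained by deleting sinks. For a component $D$ of $S$, the second identity gives $Q_{S_i}=Q_{D\cap S_i}Q_{S_i\setminus D}$. Hence

$$Q_D=\prod_{i:v_i\in D}Q_{S_i}/Q_{S_{i-1}}.$$

(ii) Let $C$ be intrinsic, and let $h$ be a head vertex with $x_h=k_h$. Then

$$Q_C(x)=\prod_DQ_D(x)-\sum_{y\ne k_h}Q_C(x\text{ with }x_h=y),$$

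where $D$ runs over the components of $C\setminus h$. These components are intrinsic. Induction on $|C|$, and then on the number of head vertices at their corners, makes every $Q_C(x)$ a polynomial in $q$. Finally, $p$ is the product of the kernels of the districts of $\mathcal G$. ∎

**Proof of Proposition 3.1.** Rank patterns first by the size of their support and then by their number of pivot components. Expand $I_{C,x}$ using

$$\mathbf 1\{R_v(z)=k_v\}=1-\sum_{y\ne k_v}\mathbf 1\{R_v(z)=y\}.\tag{A.1}$$

The pivot $w(C,x)$ appears with coefficient $\pm1$. Every term with full support $C$ has the same inputs and the same head outputs as this pivot. No other pivot with support $C$ can therefore appear. Multiplying over components gives

$$\beta_w=\pm e_w+(\text{a combination of }e_{w'}\text{ of lower rank}).\tag{A.2}$$

The change of basis is triangular with nonzero diagonal. ∎

**Proof of Theorem 3.2.** The factors of $\beta_w$ depend on pairwise separated sets, so (2.1) gives (3.1). Patterns correspond bijectively to separated monomials, which proves (i). Part (ii) is Lemma 2.1. It remains to prove (iii).

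*Step 1: moment coordinates.* For connected $w$ put $m_w=E_\mu e_w$. By (A.2) and (2.1), $\xi_w$ equals $\pm m_w$ plus a polynomial in moments of lower rank. So $m\mapsto\xi$ is a polynomial bijection with polynomial inverse, and it suffices to find interior points in the coordinates $m$.

*Step 2: auxiliary signs.* For each connected pattern $w$, choose a spanning tree of bidirected edges on its support. Attach independent uniform signs to the edges of all these trees. Let $\sigma_{w,v}$ be the product of the signs on the edges of the $w$-tree that meet $v$. A nonempty proper subset of a tree has an edge leaving it. Hence, for a nonempty subset $S'$ of the support,

$$E\prod_{v\in S'}\sigma_{w,v}=\mathbf 1\{S'=\operatorname{supp}w\}.\tag{A.3}$$

*Step 3: a perturbed model.* The patterns at $v$, including the empty one, give a basis of the functions of $R_v$. Let $\nu_\omega$ denote the dual basis of signed measures. For nonempty $\omega$, the measure $\nu_\omega$ has total mass zero. Let $\pi_v$ be the uniform law of $R_v$.

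Given reals $t_w$ indexed by the connected patterns, choose numbers $t_{w,v}$ of equal modulus whose product over $v\in\operatorname{supp}w$ is $t_w$. Draw $R^0\sim\mu$ independently of the signs. Given $R^0$ and the signs, draw the $R_v$ independently from

$$(1-\varepsilon)\delta_{R^0_v}+\varepsilon\pi_v+\sum_{w:\,v\in\operatorname{supp}w}t_{w,v}\sigma_{w,v}\,\nu_{w|v}.$$

For fixed $\varepsilon\in(0,1)$ and all small $t$, this is a strictly positive probability law. Each sign is used only at the two ends of one bidirected edge, so it can be appended to some $U_B$. The resulting law $\mu_{\varepsilon,t}$ therefore lies in $\mathcal M$.

*Step 4: triangularity.* Let $w$ be connected with support $S$, and put $A_v=(1-\varepsilon)e_{w|v}(R_v^0)+\varepsilon\pi_v(e_{w|v})$. Expand the product of the conditional means over $v\in S$. By (A.3), a term survives only if each auxiliary pattern chosen in it is chosen at every vertex of its support. Hence

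$$m_w(\mu_{\varepsilon,t})=\sum_{S'\subseteq S}E\Bigl[\prod_{v\in S\setminus S'}A_v\Bigr]\sum_{\mathcal P}\prod_{B\in\mathcal P}t_{w|B},$$

where $\mathcal P$ runs over the partitions of $S'$ into connected blocks. The right side is $t_w$ plus a polynomial in parameters with smaller support. So $t\mapsto m$ is a homeomorphism of Euclidean space, and it maps a neighbourhood of $0$ onto an open set. Thus $\mu_{\varepsilon,0}$ is interior. It converges to $\mu$ as $\varepsilon\to0$. ∎

### A.2 Proofs in Section 4

**Proof of Theorem 4.1.** We prove the last assertion first. Every $\mu$ that generates $P$ has coordinates $(q(P),\lambda)$ for some $\lambda$. If $F_f(q(P),\cdot)$ is constant, then $\Psi_f$ is identified at $P$. If $P$ is interior, Theorem 3.2 shows that the compatible values of $\lambda$ contain a ball. A nonconstant polynomial maps a ball onto a nondegenerate interval.

Now (a) implies (b), because the interior values of $q$ form a nonempty open set.

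Suppose (c) fails. Distinct patterns give distinct monomials, so some nonconstant monomial in $\lambda$ has a nonzero polynomial in $q$ as its coefficient in $F_f$. By the previous paragraph, $\Psi_f$ can be identified at an interior law only on the zero set of that polynomial, which is a null set. So (b) implies (c).

Condition (c) implies (d) by the definition of $\beta_w$. Finally, the mean of (4.1) is $\prod_jQ_{C_j}(x^j)$ by (2.1), and this is identified by Lemma 2.1(i). So (d) implies (a). ∎

**Proof of Theorem 4.2.** Suppose $f$ and $g$ factor as stated. By (2.1), $\Psi_f=\Psi_\gamma\Psi_{f_0}$ and $\Psi_g=\Psi_\gamma\Psi_{g_0}$, so the ratio is identified wherever it is defined.

Conversely, suppose the ratio is identified.

*Step 1: a common polynomial factor.* Since $F_g\ne0$, there is an open box of interior coordinates on which $F_g$ does not vanish. On this box,

$$F_f(q,\lambda)F_g(q,\lambda')=F_f(q,\lambda')F_g(q,\lambda),$$

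so the equation holds as a polynomial identity. Fixing $\lambda'$ in the box shows that $F_f/F_g$ is a rational function of $q$ alone. Write it in lowest terms as $F_0(q)/G_0(q)$. Unique factorization gives

$$F_f=\Gamma F_0,\qquad F_g=\Gamma G_0$$

for a nonzero polynomial $\Gamma(q,\lambda)$.

*Step 2: the factors are means.* The polynomial $F_g$ has degree at most one in each variable, and degrees add under multiplication. So $\Gamma$ and $G_0$ have no variable in common. Every product of a monomial of $\Gamma$ and a monomial of $G_0$ therefore occurs in $F_g$, and is separated.

It follows that the monomials of $\Gamma$ and of $G_0$ are separated. It also follows that the support of each variable of $\Gamma$ is separated from the support of each variable of $G_0$. The same argument applies to $F_0$, and there is nothing to prove if $F_0=0$.

By Theorem 3.2(i), $\Gamma=F_\gamma$, $F_0=F_{f_0}$ and $G_0=F_{g_0}$ for some functions $\gamma,f_0,g_0$. Let $S$ be the union of the supports of the variables of $\Gamma$, and let $T$ be the corresponding union for $F_0$ and $G_0$. Then $S$ and $T$ are separated, $\gamma$ depends only on $R_S$, and $f_0,g_0$ depend only on $R_T$.

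*Step 3: return to the unit level.* By (2.1), $F_{\gamma f_0}=\Gamma F_0=F_f$, so $f=\gamma f_0$. Likewise $g=\gamma g_0$. The means of $f_0$ and $g_0$ are identified because $F_0$ and $G_0$ involve only $q$. ∎

**Proof of Theorem 4.4.** If $w$ is single-world, the factors of $\beta_w$ depend on the responses in one world. So $E\beta_w=\prod_C\xi_{w|C}$ holds throughout $\mathcal M_{\rm sw}$. Together with Lemma 2.1, this proves sufficiency.

For necessity, call a nonempty pattern *primitive* if it is connected or is not single-world. Assign arbitrary moments $m_w$ to the primitive patterns. For every other pattern, take the product of the moments of its components. These values define a signed measure of mass one on $\mathcal R$.

At the moments of the uniform law, this measure is the uniform law. It is therefore strictly positive for all nearby $m$. It then belongs to $\mathcal M_{\rm sw}$, because the patterns whose inputs come from $x$ span the functions of $(R_v(x_{\operatorname{pa}(v)}))_v$, and their moments factor over separated sets.

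Put $\xi_w=E\beta_w$ for every primitive $w$. By (A.2), the map $m\mapsto\xi$ is again triangular, so $\xi$ ranges over an open set. On that set,

$$\Psi_f=\sum_{w\text{ single-world}}\hat f(w)\prod_C\xi_{w|C}+\sum_{w\text{ not single-world}}\hat f(w)\,\xi_w,$$

and all these monomials are distinct. By Lemma 2.1(ii), the observed law depends only on the pivot coordinates. Identification therefore forces every term that contains another coordinate to vanish. ∎

### A.3 Proofs in Sections 5 and 6

**Lemma A.1 (Leading terms).** *Suppose $\Psi_f$ is identified. Among the $e_w$ that occur in the expansion of $f$, take one whose support has the largest size. Then each component $C$ of that support is intrinsic. Moreover, for each such $C$ there is a configuration $x$ such that $w$ has exactly one atom at each $v\in C$, with input $x_{\operatorname{pa}(v)}$, and with output $x_v$ unless $x_v=k_v$.*

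*Proof.* Take a pattern $w'$ of highest rank with $\hat f(w')\ne0$. By (A.2), $e_{w'}$ occurs in $f$. So the largest support size is the same in the two bases. Hence $e_w$ occurs in some $\beta_{w''}$ that has $\hat f(w'')\ne0$ and the same support as $w$. By Theorem 4.1, every component of $w''$ is a pivot. By (A.1), the terms of $I_{C,x}$ with full support have the stated form. ∎

**Proof of Theorem 5.1.** An *assignment* gives a state to every free node of a query, and gives each pinned node its pinned state. It determines an input $z$ and a value $y$ for each node. Then

$$f_N=\sum_{\text{assignments}}\ \prod_{\text{nodes}}\mathbf 1\{R_v(z)=y\}.\tag{A.4}$$

For a coherent query, each summand has the form (4.1). This proves sufficiency.

For necessity, subtract the coherent terms. Suppose that some terms remain and that their sum $f$ is identified. Treat a vertex that is both plain and roomy as plain.

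*Step 1: a distinguished pattern.* Among the remaining queries, choose $N$ to maximize $|V_N|$, then the number of nodes, and then the number of free nodes. Assign distinct unnamed noncorner states to its free nodes at roomy vertices. Assign the corner to its free nodes at plain vertices.

Under this assignment, distinct $u$-arguments have distinct values. For roomy $u$ this holds by construction. For plain $u$, the $u$-arguments are either all identical or all states. Distinct nodes at one vertex therefore have distinct inputs.

Form one atom from each node, replacing a corner value by $k'_v$. The result is a pattern $w$ with support $V_N$. By (A.1), $e_w$ occurs in this summand of (A.4) with coefficient $\pm1$.

*Step 2: no other summand contains $e_w$.* Suppose $e_w$ occurs in a summand of a remaining query $N'$. Each node contributes at most one atom to a term. By the choice of $N$, the nodes of $N'$ therefore correspond bijectively to the atoms of $w$, and hence to the nodes of $N$. Corresponding nodes have the same vertex and the same input.

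Let $s\in N$ and $s'\in N'$ be corresponding nodes at a vertex $v$. We claim that they have the same value, and that $s'$ is free whenever $s$ is.

- Suppose $v$ is roomy. The value of $s'$ is either the value of $s$ or the corner. In the second case $s'$ is free, so some node of $N'$ has $k_v$ in its input. No node of $N$ has such an input. So the values agree. If $s$ is free, the common value is unnamed, and $s'$ is free as well.
- Suppose $v$ is plain and $s$ is free. Some node of $N$ has $k_v$ in its input, and hence so does the corresponding node of $N'$. That argument is $s'$ or its pinned state. Pinned states are not corners, so $s'$ is free with value $k_v$.
- Suppose $v$ is plain and $s$ is pinned to $y$. The value of $s'$ is $y$ or $k_v$. In the second case $s'$ is free, so some input in $N'$ contains $k_v$. But every $v$-argument in $N$ equals $y$. So the value is $y$.

Since $N$ has the largest number of free nodes, free nodes correspond to free nodes and pinned nodes to pinned nodes. As in Step 1, each argument is determined by its value, so the correspondence preserves arguments. Thus $N'=N$. A node is determined by its vertex and arguments, so $N$ has no nontrivial automorphism, and the two assignments also agree.

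*Step 3: the contradiction.* By Step 2, $e_w$ has coefficient $\pm c_N\ne0$ in $f$, and its support has the largest size. Lemma A.1 gives (C1) and (C2). It also shows that the $u$-arguments within a component $C$ all have the value $x_u$, so they coincide.

Suppose in addition that $u\in C$ and that some node of $C$ has a $u$-argument. If $u$ is plain, the rest of (C3) holds by definition. If $u$ is roomy, then $x_u\ne k_u$, so the $u$-node has value $x_u$. The argument is then that node or its pinned state. Hence $N$ is coherent, which is a contradiction. ∎

**Proof of Corollary 5.2.** All vertices are plain. For these queries, (C1) is automatic, (C2) says that the active districts are intrinsic, and (C3) says that each source gives one value to each district. For the last assertion, write $\tau$ as a constant plus a nontrivial combination of noncorner indicators. The constants cancel, and the queries for $a$ and $a'$ are distinct. ∎

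**Proof of Corollary 5.3.** Write $\psi=(\psi_1,\psi_2)$. By Theorem 5.1, no nonzero linear form in $\psi$ is identified. Suppose that $\varphi(\psi)$ is identified.

Fix $\alpha,\eta>0$ with $\alpha+\eta<1$, and modify $\mu$ in two ways. First, replace the responses of all non-ancestors of $Y$ by independent uniform constants. Second, with probability $1-\alpha$, replace $R_Y$ by an independent random constant that equals $y$ with probability $\eta/(1-\alpha)$.

The new law lies in $\mathcal M$. Its observed law is positive and is a function of the old one. Its risks are $\alpha\psi+\eta(1,1)$. Hence $\varphi(\alpha\psi+\eta(1,1))$ is identified for all such $\alpha$ and $\eta$.

Choose an interior point at which $\psi_1\ne\psi_2$ and some derivative $d=\partial\psi/\partial\lambda_w$ is nonzero. This is possible because each condition asks only that a nonzero polynomial not vanish. Differentiating in $\lambda_w$ gives

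$$d\cdot\nabla\varphi\bigl(\alpha\psi+\eta(1,1)\bigr)=0.$$

As $\alpha$ and $\eta$ vary, the argument of $\nabla\varphi$ fills an open subset of the plane. By analyticity, $d\cdot\nabla\varphi\equiv0$. So $\varphi=\varphi_0\circ\ell$ for a nonzero linear form $\ell$ and a nonconstant analytic function $\varphi_0$.

The polynomial $\ell(\psi)$ is nonconstant, so $\varphi_0'(\ell(\psi))\ne0$ on a dense subset of the interior. Identification of $\varphi(\psi)$ then gives $\partial\ell(\psi)/\partial\lambda=0$. Thus $\ell(\psi)$ is identified, which is a contradiction. ∎

**Proof of Proposition 6.2.** Take a 3-CNF formula in variables $Z_1,\dots,Z_n$, with three distinct variables in each clause. Make the $Z_i$ root vertices. Give clause $j$ a vertex $Y_j$ whose parents are its variables, and let $z^j$ be the assignment that falsifies it. Let $f$ indicate the event

$$\{Y_j=1\text{ and }Y_j(z^j)=0\text{ for all }j\}.$$

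If the formula is unsatisfiable, then for every unit some $Y_j$ equals $Y_j(z^j)$. So $f=0$, and $\Psi_f$ is identified.

If the formula is satisfiable, fix $Z$ at a satisfying assignment. For $j>1$, fix $R_{Y_j}$ to be $0$ at $z^j$ and $1$ elsewhere. Then $f$ reduces to $R_{Y_1}(z)\{1-R_{Y_1}(z^1)\}$ for some $z\ne z^1$. This is not an additive function of the entries of $R_{Y_1}$. Every product (4.1) is additive in those entries when the other responses are fixed. By Theorem 4.1, $\Psi_f$ is unidentified. ∎

### A.4 Proof in Section 7

**Proof of Corollary 7.1.** The positive observed laws of $\mathcal M$ lie in $\mathcal N_+(\mathcal G)$, and $Q_C$ is the intrinsic kernel of $C$ [17]. So $q$ is a polynomial in $\theta$. Theorems 4.1 and 4.2 then give the stated forms, to which the three facts of Section 7 apply.

By Lemma 2.1, the map $q\mapsto p$ is smooth and has a smooth left inverse on the open set of interior values of $q$. That set has the same dimension as $\mathcal N_+(\mathcal G)$, so its image is open in $\mathcal N_+(\mathcal G)$. The two models therefore coincide near every interior observed law, and they have the same tangent space there. ∎
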